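# Sampling the Occupancy Polytope from Episodes: Quantile Fairness with Near-Linear Sample Complexity under Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile fairness scores a policy by the fraction of the occupancy polytope that it beats. Known algorithms for this benchmark need the transition table and a random walk of length polynomial in the number of states $S$. The existing oracle-efficient algorithm avoids both by changing the benchmark. We show that the original benchmark can be kept. For every discounted MDP whose initial distribution has full support, we give a Markov chain on policies that only runs episodes and whose stationary law is exactly uniform on the occupancy polytope of the unknown MDP. Suppose further that every initial probability is at least $1/(CS)$ and no policy puts occupancy above $C/S$ on a state. Then, for fixed $C$, discount and number of actions, the chain mixes in $O(\log S)$ steps and uses $\widetilde O(S)$ episodes. Under the same assumptions we obtain oracle-efficient algorithms for max-quantile fairness. For large $S$ they approximate the guaranteed returns even when the optimal quantile is exponentially close to one. Our constants are exponential in a polynomial of $C$ and the other fixed parameters. We prove that learning a fair policy from episodes requires both the linear dependence on $S$ and an exponential dependence on $C$.

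## 1 Introduction

Policy aggregation asks for one policy that is acceptable to many agents with different rewards. Alamdari et al. (2024) proposed comparing policies by volume. A policy is $q$-quantile fair if every agent weakly prefers it to a $q$-fraction of the occupancy polytope. The definition requires no common scale for rewards, and a $1/e$-quantile fair policy always exists.

Korkmaz (2026) raised two objections to using this definition in reinforcement learning. First, sampling the polytope appears to require the transition table and polynomially many steps of a random walk. Second, the relevant quantiles can be so close to one that uniform samples never reach them. That paper therefore replaces the polytope with the convex hull of the agents' optimal return vectors. This gives an oracle-efficient algorithm, but for a benchmark that depends on the agents and omits most policies. The original question remains:

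*Can a learner that only acts and observes transitions be fair with respect to the whole occupancy polytope, without learning the model?*

We answer this positively for MDPs with bounded coverage.

**Our Results.** Call an MDP with $S$ states and $A$ actions *$C$-covered* if every initial probability is at least $1/(CS)$ and no policy gives a state occupancy above $C/S$.

**Theorem 1.1** (Informal)**.** *Consider an unknown MDP with discount $\gamma$ whose initial distribution has full support.*

1. *There is a Markov chain on policies, run from episodes alone, whose stationary occupancy measure is exactly uniform on the occupancy polytope. Its relaxation time is $\widetilde O(SA/(1-\gamma)^2)$, where the logarithms involve the smallest initial probability.*
2. *If the MDP is $C$-covered, the chain reaches total variation error $\epsilon$ in $c\log(S/\epsilon)$ steps and $cS\log^2(S/\epsilon)$ expected episodes. Here $c\le\exp(\mathrm{poly}(A,C,1/(1-\gamma)))$ does not depend on $S$.*
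3. *For large $C$, finding a policy with any constant quantile guarantee from episodes alone requires $e^{\Omega(C)}S$ episodes on some $C$-covered MDPs.*

Part 2 is the main result. The learner samples a polytope of dimension $S(A-1)$ to high accuracy after seeing far fewer transitions than the $S^2A$ entries that define it. Section 6 turns the sampler into algorithms for max-quantile fairness. A tilted version handles extreme quantiles, and so addresses the second objection for large covered MDPs.

**Technical Overview.** In policy coordinates, the uniform measure has density proportional to $\prod_s d_\pi(s)^{A-1}/\det(I-\gamma P_\pi)$. Each factor $d_\pi(s)$ is a sum over episodes ending at $s$, and the inverse determinant is a sum over loops. Given these paths, the rows of the policy are independent Dirichlet vectors. Alternating between paths and policy therefore gives an exact sampler.

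The analysis uses two coordinate systems. In occupancy coordinates the target is log-concave, and we prove a dimension-free log-Sobolev inequality. In policy coordinates its log-density is smooth and the domain is a product, which lets us split relative entropy into one term per state. Each term is controlled by a shift in the expected action counts, and these shifts are paid for by the entropy lost in one step.

## 2 RELATED WORK

Quantile shares are due to Babichenko et al. (2024). The closest works are Alamdari et al. (2024), who treat the uniform benchmark with a known model, and Korkmaz (2026), who treats a different benchmark with an optimization oracle.

General polytope samplers need the constraints explicitly. For $m$ facets in dimension $N$, warm-start bounds include $O(mN)$ steps for the Dikin walk (Kannan & Narayanan, 2012) and $\widetilde O(m^{1/3}N^{4/3})$ for Riemannian Hamiltonian Monte Carlo (Gatmiry et al., 2024). Isotropic rounding of a general convex body needs nearly cubically many membership queries (Liu et al., 2026). We know of no earlier sampler for occupancy polytopes that is model-free or mixes in logarithmically many steps.

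Our chain is an instance of data augmentation (Tanner & Wong, 1987). Reward-weighted paths appear in planning as inference (Toussaint & Storkey, 2006). The loop factorization is the one behind Wilson's (1996) algorithm, and related changes of variables occur for walks in Dirichlet environments (Sabot, 2006).

Lemma C.2 adapts to occupancy polytopes the transport approach of Klartag (2014) for measures on the cube, which also loses an exponential constant. Lemma C.3 combines the argument of Ascolani et al. (2024) with Gaussian localization (Chen & Eldan, 2022; Chen et al., 2022).

## 3 PRELIMINARIES

**Multi-objective Markov Decision Process.** There are $S\ge2$ states, $A\ge2$ actions, a transition kernel $\mathcal P$, an initial distribution $\rho_0$, a discount $\gamma\in(0,1)$, and rewards $R_1,\dots,R_n$ with values in $[0,1]$. We write $e=(s,a)$ for a state-action pair, $\pi_e=\pi(a\mid s)$, and $\pi_s=\pi(\cdot\mid s)$. The set $\Pi$ of policies is a product of simplices of dimension $N=S(A-1)$. Let $P_\pi$ be the transition matrix of $\pi$, and put
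$$G=(I-\gamma P_\pi)^{-1},\qquad d_\pi^\top=(1-\gamma)\rho_0^\top G,\qquad x_\pi(e)=d_\pi(s)\pi_e,\qquad J_i(\pi)=\langle R_i,x_\pi\rangle .$$
The occupancy polytope is $\mathcal O=\{x\ge0: Bx=(1-\gamma)\rho_0\}$, where $(Bx)(s)=\sum_a x(s,a)-\gamma\sum_e x(e)\mathcal P(s\mid e)$.

Except in Proposition 5.2, we assume $d_{\min}:=(1-\gamma)\min_s\rho_0(s)>0$. Then $d_\pi\ge d_{\min}$, and $\pi\mapsto x_\pi$ is a smooth bijection from $\Pi$ to $\mathcal O$.

**Quantile fairness.** Let $\mu$ be the law of the policy whose occupancy measure is uniform on $\mathcal O$, and let $F_i(v)=\mu(J_i\le v)$. We assume that no $J_i$ is constant, since such an agent accepts every policy. Then $F_i$ is continuous and strictly increasing on the range of $J_i$.

A possibly mixed policy is *$q$-quantile fair* if $F_i(J_i(\pi))\ge q$ for all $i$. Let $q^*$ be the largest attainable $q$. Grünbaum's inequality gives $q^*\ge1/e$. A policy is *$\epsilon$-max-quantile fair* if it is $q$-quantile fair for some $q>q^*-\epsilon$.

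**Access to the MDP.** An *episode* starts from $\rho_0$, follows a chosen policy, and stops before each action with probability $1-\gamma$. A path $\omega=(s_0,a_0,\dots,s_\ell)$ has weight
$$W_\pi(\omega)=\prod_{t<\ell}\gamma\,\pi(a_t\mid s_t)\,\mathcal P(s_{t+1}\mid s_t,a_t)$$
and occurs with probability $(1-\gamma)\rho_0(s_0)W_\pi(\omega)$. The final state has law $d_\pi$.

Parts of Section 6 also use two exact oracles. The *optimization oracle* maximizes $\sum_i w_iJ_i$ for a given $w\in\mathbb R^n$. The *evaluation oracle* returns $(J_i(\pi))_i$.

**Definition 3.1** (Coverage). The MDP is *$C$-covered* if $\rho_0(s)\ge 1/(CS)$ and $d_\pi(s)\le C/S$ for all $s$ and $\pi$.

With uniform $\rho_0$, this holds whenever $\mathcal P(s'\mid e)\le C/S$. It also holds for nearest-neighbor dynamics on a grid of fixed dimension, with $C$ depending only on the dimension and on $\gamma$.

## 4 SAMPLING THE OCCUPANCY POLYTOPE FROM EPISODES

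We begin with the density of the benchmark. To reach extreme quantiles later, fix also a reward $R$ with values in $[0,1]$ and return $J$. For $\lambda\ge0$ define $\mu_\lambda\propto e^{\lambda SJ}\mu$.

**Proposition 4.1.** *The density of $\mu_\lambda$ on $\Pi$ is proportional to $e^{V}$, where*
$$V(\pi)=(A-1)\sum_s\log d_\pi(s)-\log\det(I-\gamma P_\pi)+\lambda S J(\pi).$$

The rows of a policy drawn from $\mu$ are thus in general neither uniform nor independent. In particular, the product description in the proof of Theorem 5.1 of Korkmaz (2026) does not describe $\mu$. We do not rely on that theorem.

Fix an ordering $s^1,\dots,s^S$ of the states.

---
**Algorithm 1** Sampling from $\mu_\lambda$

1. **Input:** number of sweeps $k$, tilt $\lambda$ (zero by default).
2. Draw each row $\pi_s$ independently and uniformly from the simplex.
3. Repeat the following *sweep* $k$ times.
   - (a) Run episodes of $\pi$ until every state has been the final state $A-1$ times. For each state, keep the first $A-1$ episodes that end there.
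   - (b) Run fresh episodes until every state has been the initial state. For each $j$, take the first episode starting at $s^j$ and cut it before it enters $\{s^1,\dots,s^{j-1}\}$. Keep the part up to its last visit to $s^j$.
   - (c) Run $\mathrm{Poisson}(\lambda S)$ fresh episodes. Append to each an action $a\sim\pi_{s_\ell}$, and keep it with probability $R(s_\ell,a)$.
   - (d) Let $n_e$ count the occurrences of $e$ in the kept paths. Independently for each $s$, redraw $\pi_s\sim\mathrm{Dirichlet}\big((1+n_{s,a})_a\big)$.
4. **Return:** $\pi$.
---

**Theorem 4.2.** *A sweep is reversible with respect to $\mu_\lambda$, and its transition operator is positive semidefinite. It uses at most $A(1+\log S)/d_{\min}+\lambda S$ episodes in expectation.*

Both proofs appear in Section A. The algorithm estimates no transition probabilities. It stores only a policy and $O(SA)$ counters.

## 5 THE MIXING TIME OF THE SAMPLER

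Let $\nu_k$ be the law of the policy after $k$ sweeps.

### 5.1 WITHOUT COVERAGE

**Theorem 5.1.** *Let $\lambda=0$ and $H=(1+\log(1/d_{\min}))/(1-\gamma)$. The spectral gap is $\Omega(1/(SAH^2))$. Moreover $\|\nu_k-\mu\|_{TV}\le\epsilon$ after*
$$k=O\big(SAH^2\,(SA\log(1/d_{\min})+\log(1/\epsilon))\big)$$
*sweeps.*

Full support can be dropped if all states are reachable and the simulator can restart at a uniformly random state.

**Proposition 5.2.** *Let $\rho_0$ be arbitrary, and suppose $p=\min_s\max_\pi d_\pi(s)>0$. Let $\mu^{(\eta)}$ be the benchmark for the initial distribution $(1-\eta)\rho_0+\eta\,\mathrm{Unif}$. Then $\|\mu^{(\eta)}-\mu\|_{TV}\le2N\eta/p$.*

With such restarts, $\mathrm{poly}(S,A,1/(1-\gamma),1/p,1/\epsilon)$ episodes therefore suffice. The proofs appear in Section B.

### 5.2 LOGARITHMIC MIXING UNDER COVERAGE

**Theorem 5.3.** *For a $C$-covered MDP there is $c\le\exp(\mathrm{poly}(A,C,1/(1-\gamma),\lambda))$, independent of $S$, such that for all $k$*
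$$\mathrm{KL}(\nu_{k+1}\|\mu_\lambda)\le(1-1/c)\,\mathrm{KL}(\nu_k\|\mu_\lambda).$$
*After enlarging $c$, total variation error $\epsilon\le1/2$ is reached in $c\log(S/\epsilon)$ sweeps and $cS\log^2(S/\epsilon)$ expected episodes.*

The proof appears in Section C.

## 6 ORACLE-EFFICIENT ALGORITHMS FOR THE ORIGINAL BENCHMARK

### 6.1 ACCURACY IN QUANTILES

---
**Algorithm 2** Max-quantile fairness with respect to $\mathcal O$

1. **Input:** $\epsilon,\delta\in(0,1/2)$.
2. Draw $m=O(\epsilon^{-2}\log(n/\delta))$ independent policies by Algorithm 1, each with total variation error $\delta/(2m)$.
3. Use the oracles to rescale each $J_i$ to have range $[0,1]$. Evaluate the samples, and let $v_i(q)$ be the empirical $q$-quantile of $J_i$.
4. Binary search over $q$ to precision $\epsilon/8$. At each $q$, use a cutting-plane method to look for a mixed policy with $J_i\ge v_i(q)-\epsilon/(8N)$ for all $i$.
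5. **Return:** the policy from the largest successful $q$.
---

**Theorem 6.1.** *Each of the following holds with probability at least $1-\delta$.*

1. *The uniform mixture of the policies from step 2 is $(1/e-\epsilon)$-quantile fair. Computing it uses neither the rewards nor the oracles.*
2. *Algorithm 2 returns an $\epsilon$-max-quantile fair policy. It makes $m+O(n\log(nSA/\epsilon)\log(1/\epsilon))$ oracle calls.*

*For a $C$-covered MDP, the expected number of episodes is at most $c\,mS\log^2(mS/\delta)$, with $c$ as in Theorem 5.3.*

### 6.2 EXTREME QUANTILES

An additive error in $q$ says little when $q^*$ is exponentially close to one. The next theorem competes with the exact optimum and measures the error in returns.

**Theorem 6.2.** *Fix $A,\gamma,C$ and $\epsilon\in(0,1/2)$. There are constants $c'$ and $S_0$, depending only on these, and an algorithm with the following guarantee. For every $C$-covered MDP with $S\ge S_0$, with probability at least $1-\delta$ it returns a mixed policy satisfying*
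$$J_i(\pi)\ge F_i^{-1}(q^*)-\epsilon\qquad\text{for all } i.$$
*It uses $c'nS\,\mathrm{polylog}(nS/\delta)$ expected episodes and $O(\epsilon^{-2}\log^2(n/\epsilon))$ oracle calls.*

The algorithm recovers each agent's quantile function from the means of the tilted measures $\mu_\lambda$, and then applies multiplicative weights. Both proofs appear in Section D.

## 7 A LOWER BOUND

**Theorem 7.1.** *There are absolute constants $c_0,C_0>0$ such that, for every integer $C\ge C_0$ and every $q\in(0,1/e]$, there is $S_1\le e^C/q$ with the following property. Let $S$ be a multiple of $S_1$, and consider $C$-covered MDPs with $S$ states, two actions, two agents and $\gamma=1/2$. Any algorithm that accesses the transitions only through episodes, and finds a $q$-quantile fair policy with probability $2/3$ on all of these MDPs, needs at least $c_0\,q\,e^{c_0C}S$ episodes.*

The proof appears in Section E. Thus Theorem 6.1(1) is optimal in $S$ up to logarithms. Taking $S=S_1$ shows that its constant must grow exponentially in $C$.

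## 8 DISCUSSION AND FUTURE WORK

Volumetric fairness does not require a model. Under bounded coverage, it costs polylogarithmically many episodes per state.

The results have clear limits. Coverage is a strong assumption, and our constants are too large to be practical guarantees. We have run no experiments and treat only discounted returns. Theorem 6.1(2) and Theorem 6.2 use exact oracles. We do not know the optimal dependence on $A$ and $\gamma$, or on $\epsilon$ in Theorem 6.2. It is also open whether $\widetilde O(SA/(1-\gamma)^2)$ sweeps suffice from a cold start without coverage.

## A PROOFS OF PROPOSITION 4.1 AND THEOREM 4.2

*Proof of Proposition 4.1.* On the positive orthant write $x(s,a)=d(s)\pi_e$, so that $dx\propto\prod_s d(s)^{A-1}\,dd\,d\pi$. For fixed $\pi$, the vector $b=Bx$ equals $(I-\gamma P_\pi)^\top d$. Hence
$$dx\propto\frac{\prod_s d(s)^{A-1}}{\det(I-\gamma P_\pi)}\,db\,d\pi .$$
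The map $B$ is linear and onto, so Lebesgue measure induces the uniform measure on each slice $\{Bx=b\}$. Set $b=(1-\gamma)\rho_0$ and multiply by the tilt. $\square$

*Proof of Theorem 4.2.* Let $z$ be the collection of kept paths. Given $\pi$, the paths in steps (a) and (b) and the Poisson process in step (c) are all independent.

A path kept for state $s$ in step (a) has law $(1-\gamma)\rho_0(s_0)W_\pi(\omega)/d_\pi(s)$ on paths ending at $s$.

The loop kept for $s^j$ is a closed path inside $\{s^j,\dots,s^S\}$, possibly of length zero. By the Markov property its probability is $W_\pi(\omega)$ times the probability of no further return, which does not depend on $\omega$. The normalizing constant is the total weight $g_j\in[1,1/(1-\gamma)]$ of such loops. Let $\Delta_j$ be the principal minor of $I-\gamma P_\pi$ on $\{s^j,\dots,s^S\}$, with $\Delta_{S+1}=1$. Cramer's rule gives $g_j=\Delta_{j+1}/\Delta_j$, so $\prod_jg_j=1/\det(I-\gamma P_\pi)$.

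The Poisson process in step (c) has total intensity $\lambda SJ(\pi)$. Multiplying the three laws gives
$$\Pr(z\mid\pi)=e^{-V(\pi)}\,\alpha(z)\prod_e\pi_e^{n_e(z)},\tag{1}$$
where $\alpha(z)\ge0$ does not depend on $\pi$.

Consider the joint density proportional to $\alpha(z)\prod_e\pi_e^{n_e(z)}$. Its policy marginal is $\mu_\lambda$, and its conditional law given $z$ is the product of Dirichlet laws in step (d). A sweep is therefore a two-block Gibbs sampler. Its operator has the form $Q^*Q$, where $Q$ is conditional expectation given $z$. The episode count follows from $A$ rounds of coupon collection. $\square$

The same formulas show that $V$ has oscillation at most $SA\log(1/d_{\min})+\lambda S$. Hence
$$\left|\log\frac{d\nu_0}{d\mu_\lambda}\right|\le SA\log(1/d_{\min})+\lambda S.\tag{2}$$

## B PROOFS OF THEOREM 5.1 AND PROPOSITION 5.2

*Proof of Theorem 5.1.* For points $p,x,x',p'$ in order on a maximal chord of $\mathcal O$, the cross-ratio distance between $x$ and $x'$ is $\frac{|x-x'||p-p'|}{|p-x||x'-p'|}$. Lovász (1999) proved that if a convex body is partitioned into $K_1,K_2,K_3$, with $K_1$ and $K_2$ at distance at least $\delta$, then $\mu(K_3)\ge\delta\mu(K_1)\mu(K_2)$.

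Suppose $x_\pi$ and $x_{\pi'}$ are at distance at most $\delta$. Since $p,p'\ge0$, their coordinates agree up to a factor $1+\delta$. Thus $|\log(\pi'_e/\pi_e)|\le2\delta$. For one kept path of length $\ell$, let $Z=\sum_en_e(\omega)\log(\pi'_e/\pi_e)$. The divergence between its laws under $\pi$ and $\pi'$ is
$$\log\mathbb E e^Z-\mathbb EZ\le\mathbb E[e^Z-1-Z]\le\tfrac12\mathbb E[Z^2e^{|Z|}].\tag{3}$$
We have $|Z|\le2\delta\ell$ and $\Pr(\ell\ge t)\le\gamma^t/d_{\min}$. So $\Pr(\ell\ge uH)\le e^{-u}$ for $u\ge1$, and (3) is $O(\delta^2H^2)$ when $\delta\le1/(4H)$. There are $SA$ independent paths. Taking $\delta$ to be a small multiple of $1/(H\sqrt{SA})$, Pinsker's inequality shows that the transition laws from $\pi$ and $\pi'$ are within total variation $1/2$.

Let $\mu(U)\le1/2$. Let $K_1\subseteq U$ and $K_2\subseteq U^c$ consist of the points that cross to the other side with probability below $1/4$. These sets are at distance at least $\delta$. If either contains at most half of its side, then $\mu(K_3)\ge\mu(U)/2$. Otherwise the isoperimetric inequality gives $\mu(K_3)\ge\delta\mu(U)/8$. By reversibility, the flow out of $U$ is at least $\mu(K_3)/8$.

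The conductance is therefore $\Omega(\delta)$, and Cheeger's inequality gives gap $\Omega(\delta^2)$. Positive semidefiniteness and (2) give the mixing bound. $\square$

*Proof of Proposition 5.2.* Since every state is reachable, the proof of Proposition 4.1 applies to interior policies. The normalizing constant is proportional to the volume of the polytope, with a factor depending only on $B$.

Write $\mathcal O(\rho)$ for the polytope with initial distribution $\rho$. Its support function is an optimal value, which is linear in $\rho$. So $\mathcal O(\rho)$ is the Minkowski sum $\sum_s\rho(s)\mathcal O(\mathbf 1_s)$.

Follow a policy with $d_\pi(s)\ge p$ until it first hits $s$, and then switch to any other policy. The discounted hitting probability is at least $p$, so $\mathcal O(\rho_0)$ contains a translate of $p\,\mathcal O(\mathbf 1_s)$. The perturbed polytope thus lies in a translate of $(1+\eta/p)\mathcal O(\rho_0)$.

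The perturbation multiplies each $d_\pi(s)$ by at least $1-\eta$. Hence
$$\mu^{(\eta)}\ge(1-\eta)^N(1+\eta/p)^{-N}\mu\ge(1-2N\eta/p)\,\mu.\qquad\square$$

## C PROOF OF THEOREM 5.3

In this section $\mu$ denotes $\mu_\lambda$. The letter $c$ denotes a quantity bounded by $\exp(\mathrm{poly}(A,C,1/(1-\gamma),\lambda))$ that may change from line to line. Put
$$\Gamma=\frac{C^2}{1-\gamma},\qquad r=1-\frac1\Gamma\ge\gamma,\qquad D=Sd_\pi,\qquad X=Sx_\pi .$$
Coverage gives $(1-\gamma)/C\le D(s)\le C$. Partial derivatives in $\pi_e$ refer to the formulas above, extended to nearby unnormalized policies.

We use the following form of the Brenier–Caffarelli theorem (Caffarelli, 1992). Take two smooth positive probability densities on a convex body. The optimal quadratic transport map between them is a homeomorphism of the body and is smooth in the interior, where its Jacobian is symmetric and positive definite. That Jacobian is integrable, because the divergence theorem bounds the integral of its trace.

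**Lemma C.1.** *For every policy:*

*(a) The column sums of $(\gamma P_\pi)^t$ are at most $\Gamma r^t$.*

*(b) The gradient $w=\nabla V$ satisfies $0\le w_e\le K:=(A\Gamma+\lambda C)/(1-\gamma)$, and $\bar n_e:=\mathbb E[n_e\mid\pi]=\pi_ew_e$.*

*(c) The Hessian of $V$, and the Jacobians of $\pi\mapsto X$ and its inverse, have operator norm at most $c$.*

*Proof.* Let $u=G^\top\mathbf 1$. Coverage gives $1\le u\le\Gamma$, and $\gamma P_\pi^\top u=u-\mathbf 1\le ru$. Iterating proves (a).

Put $h(s)=(A-1)/D(s)+\lambda\sum_a\pi(a\mid s)R(s,a)$, and view $\mathcal P$ as an $SA\times S$ matrix. Then
$$w_e=\gamma D(s)(\mathcal PGh)(e)+\lambda D(s)R(e)+\gamma(\mathcal PG)(e,s).$$
The rows of $\mathcal PG$ sum to $1/(1-\gamma)$, which gives the bound in (b). The formula for $\bar n_e$ follows by differentiating the path expansion $e^V=\sum_z\alpha(z)\prod_e\pi_e^{n_e(z)}$.

The column sums of $\gamma\mathcal P$ are at most $A\Gamma$, by (a) for the uniform policy. Schur's test gives $\|\gamma\mathcal P\|\le\sqrt{A\Gamma}$ and $\|G\|\le\Gamma$. The derivative of $D$ in a direction $\xi$ is $D'=\gamma\sum_eD(s)\xi_e(\mathcal PG)(e,\cdot)$, so $|D'|\le c|\xi|$. This bounds the Jacobian of $\pi\mapsto X$. The inverse is $\pi_e=X_e/\sum_aX_{s,a}$, whose denominators are bounded below. Finally,
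$$V''=2\sum_eD'(s)\xi_e\big[\gamma(\mathcal PGh)(e)+\lambda R(e)\big]-(A-1)\sum_s\frac{D'(s)^2}{D(s)^2}+\gamma^2\operatorname{tr}(GP_\xi GP_\xi).$$
Since $\|P_\xi\|_F^2\le A|\xi|^2$, each term has absolute value at most $c|\xi|^2$. $\square$

**Lemma C.2** (Log-Sobolev inequality)**.** *For every probability measure $\nu=f\mu$ with $f$ smooth and positive,*
$$\mathrm{KL}(\nu\|\mu)\le c\,\mathbb E_\nu|\nabla\log f|^2 .$$
*This holds both in the coordinates $X$ and in the coordinates $\pi$.*

*Proof.* By Lemma C.1(c), it suffices to work on $S\mathcal O$, where $\mu$ has density proportional to $e^{\lambda\langle R,X\rangle}$. For a tangent vector field $u$, write $\operatorname{div}_\mu u=\operatorname{div}u+\lambda\langle R,u\rangle$. For continuous fields with integrable derivative, the divergence theorem gives
$$\mathbb E_\mu\operatorname{div}_\mu u=-\sum_e\int u_e\,d\sigma_e,\tag{4}$$
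where $\sigma_e$ is a positive measure on the facet $\{X_e=0\}$.

Let $T$ be the optimal map from $\mu$ to $\nu$. Put $v=T-\mathrm{id}$ and $M=\nabla v$, and extend the symmetric matrix $M$ by zero on the normal space. Note that $|v_e|\le C$, and that $v_e\ge0$ on facet $e$. With $\Psi(t)=t-\log(1+t)$, the change of variables formula reads $\log f(T)=\operatorname{tr}\Psi(M)-\operatorname{div}_\mu v$. By (4),
$$\mathrm{KL}(\nu\|\mu)=\mathbb E_\mu\operatorname{tr}\Psi(M)+\sum_e\int v_e\,d\sigma_e.\tag{5}$$
All terms on the right are nonnegative. We show that they control $\mathbb E_\mu|v|^2$.

For $e=(s,a)$, consider the field on $\Pi$ that equals $\mathbf 1_a-\pi_s$ in row $s$ and vanishes in other rows. Let $b_e$ be its image in the coordinates $X$. It is tangent to every facet except facet $e$, where its $e$-th coordinate is $D(s)\le C$. The weighted divergence does not depend on coordinates, so
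$$\operatorname{div}_\mu b_e=-(A-1)+w_e-\langle\pi_s,w_s\rangle\le-1+K(1-\pi_e).$$
The derivative of $\pi_e$ along $b_e$ is $1-\pi_e$. Therefore $\operatorname{div}_\mu(e^{-K\pi_e}b_e)\le-e^{-K}$. Applying (4) to $v_e^2e^{-K\pi_e}b_e$ yields
$$e^{-K}\,\mathbb E_\mu v_e^2\le C^2\int v_e\,d\sigma_e+2\,\mathbb E_\mu\big|v_e\,(Mb_e)_e\big|.\tag{6}$$

By Lemma C.1(c), the matrix $\mathbf B$ with columns $b_e$ has operator norm at most $c$. Split $M=M_1+M_2$ into its parts with eigenvalues at most $1$ and above $1$. Since $\Psi(t)\ge\frac14\min(t^2,|t|)$,
$$\|M_1\|_F^2+\operatorname{tr}M_2\le4\operatorname{tr}\Psi(M).$$
For a diagonal matrix $Q$ with entries $\pm v_e$,
$$\sum_e|v_e(Mb_e)_e|=\operatorname{tr}(QM\mathbf B)\le c|v|\,\|M_1\|_F+c\operatorname{tr}M_2 .$$
Sum (6) over $e$, absorb the term containing $|v|$ by Young's inequality, and use (5). This gives
$$\mathbb E_\mu|v|^2\le c\,\mathrm{KL}(\nu\|\mu).\tag{7}$$

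Now put $u=T^{-1}-\mathrm{id}$. Changing variables gives $\log f=\log\det(I+\nabla u)+\lambda\langle R,u\rangle\le\operatorname{div}_\mu u$. Since $u_e\ge0$ on facet $e$, applying (4) to $fu$ gives
$$\mathrm{KL}(\nu\|\mu)\le-\mathbb E_\nu\langle\nabla\log f,u\rangle\le\big(\mathbb E_\nu|\nabla\log f|^2\big)^{1/2}\big(\mathbb E_\mu|v|^2\big)^{1/2}.$$
Together with (7), this proves the lemma. $\square$

Write $\mathrm{KL}_s(\nu\|\mu)=\mathbb E_\nu\,\mathrm{KL}\big(\nu(\pi_s\mid\pi_{-s})\,\|\,\mu(\pi_s\mid\pi_{-s})\big)$.

**Lemma C.3** (Splitting over states)**.** *For $\nu$ as in Lemma C.2, $\mathrm{KL}(\nu\|\mu)\le c\sum_s\mathrm{KL}_s(\nu\|\mu)$.*

*Proof.* Let $\beta\in[1,c]$ bound the Hessian of $V$. Observe $Y=\pi+\sqrt h\,\zeta$, where $\zeta$ is a standard Gaussian in the $N$ tangent directions and $h=1/(2\beta)$.

If $\mathrm{KL}\le\frac\kappa2\mathbb E_\nu|\nabla\log f|^2$ for all $f$, then adding Gaussian noise of variance $h$ contracts divergence from $\mu$ by the factor $\kappa/(\kappa+h)$ (Chen et al., 2022). Lemma C.2 and the chain rule therefore give
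$$\mathrm{KL}(\nu\|\mu)\le c\,\mathbb E_Y\mathrm{KL}(\nu^Y\|\mu^Y),$$
where superscripts denote conditioning on $Y$, and $Y$ is generated under $\nu$. The chain rule also gives $\mathbb E_Y\mathrm{KL}_s(\nu^Y\|\mu^Y)\le\mathrm{KL}_s(\nu\|\mu)$. It remains to prove the lemma for $\mu^Y\propto e^{-U}$, where $\beta I\preceq\nabla^2U\preceq3\beta I$.

Let $T=\mathrm{id}+v$ be the optimal map from $\nu^Y$ to $\mu^Y$ on $\Pi$. Then $\mathrm{KL}(\nu^Y\|\mu^Y)=\mathbb E[U-U\circ T+\log\det\nabla T]$, with expectation under $\nu^Y$. Strong convexity and Fischer's determinant inequality bound this by $\sum_sE_s$, where
$$E_s=\mathbb E\Big[-\langle\nabla_sU,v_s\rangle-\tfrac\beta2|v_s|^2+\log\det\nabla_sT_s\Big].$$

Let $T^{(s)}$ replace $\pi_s$ by $\pi_s+v_s/3$ and leave the other rows fixed. It maps $\Pi$ into $\Pi$ and is injective, because $T$ is monotone. It also preserves the law of $\pi_{-s}$, so it lowers the divergence by at most $\mathrm{KL}_s$. Thus
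$$\mathrm{KL}_s(\nu^Y\|\mu^Y)\ge\mathbb E\Big[U-U\circ T^{(s)}+\log\det\big(\tfrac23I+\tfrac13\nabla_sT_s\big)\Big]\ge E_s/3 .$$
The last step uses $\nabla^2U\preceq3\beta I$ and concavity of $\log\det$. Summing over $s$ completes the proof. $\square$

Now fix a sweep, and let $\hat\nu$ be the joint law of its paths $z$ and its *output* policy $\pi$. The policy marginal is $\nu=\nu_{k+1}$. By (1) and (2), $\hat\nu$ has density proportional to $g(z)\alpha(z)\prod_e\pi_e^{n_e(z)}$, where $g$ is bounded above and away from zero. Since $\gamma<1$, the sum over $z$ converges in a neighborhood of $\Pi$. So $d\nu/d\mu$ is smooth and positive. Define
$$m_e(\pi)=\mathbb E_{\hat\nu}[n_e\mid\pi],\qquad\Delta_e=m_e-\bar n_e,\qquad\phi(t)=\min(t^2,|t|).$$

**Lemma C.4** (One state)**.** $\mathrm{KL}_s(\nu\|\mu)\le c\,\mathbb E_\nu\sum_a\phi(\Delta_{s,a})$.

*Proof.* Fix $\pi_{-s}$ and drop the index $s$. Let $p$ and $p_0$ be the conditional densities of $\nu$ and $\mu$ with respect to the uniform probability on the simplex. Put $f=p/p_0$ and $\delta=\|\Delta\|_1$. Expectations in this proof are under $p_0$. Lemma C.1(b) gives $e^{-K}\le p_0\le e^K$.

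We first bound $f$ pointwise. The density $p$ is a power series with nonnegative coefficients, and $m_a=\pi_a\partial_a\log p$. For $\pi'\ge(1-t)\pi$, Jensen's inequality gives $p(\pi')\ge p(\pi)(1-t)^{\|m\|_1}$. Such points $\pi'$ have uniform measure $t^{A-1}$. Integrate over them with $t=1/(2+\|m\|_1)$, and use $\|m\|_1\le K+\delta$. The result is
$$f\le e^{K+1}(2+K+\delta)^{A-1}.$$
So $f\le c$ where $\delta\le1$, and $\log f\le c\delta$ where $\delta>1$. In both cases
$$f\log f-f+1\le c(\sqrt f-1)^2+cf\phi(\delta).\tag{8}$$

It remains to bound $\mathbb E(\sqrt f-1)^2$. Use coordinates $y$ with $\pi=\mathrm{softmax}(y)$ and $\sum_ay_a=0$. The uniform law has density proportional to $\prod_a\pi_a$ in these coordinates. This density is log-concave, and its covariance has trace $O(A)$. It therefore satisfies the Cheeger inequality
$$\int|h-\operatorname{med}h|\le O(\sqrt A)\int|\nabla h|$$
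(Kannan et al., 1995). The bounds on $p_0$ transfer this inequality to $p_0$ with constant $c$. Also $\partial_{y_a}\log f=\Delta_a-\pi_a\sum_b\Delta_b$, so $|\nabla_y\log f|\le2\delta$.

Let $u=\sqrt f$ have median $\kappa$, and put
$$h=\operatorname{sign}(u-\kappa)\,\big(\max(u,\kappa/2)-\kappa\big)^2.$$
Then $h$ has median zero and $|h|\ge(u-\kappa)^2/4$. Its gradient vanishes where $u<\kappa/2$. Elsewhere $|\nabla h|\le2|u-\kappa|u\delta$ and $|u-\kappa|\le u$. Hence
$$\mathbb E(u-\kappa)^2\le c\,\mathbb E\big[|u-\kappa|\,u\,\delta\,\mathbf 1_{\delta\le1}\big]+c\,\mathbb E\big[f\delta\,\mathbf 1_{\delta>1}\big].$$
Young's inequality gives $\mathbb E(u-\kappa)^2\le c\,\mathbb E[f\phi(\delta)]$. Since $\mathbb Eu^2=1$, we have $\mathbb E(u-1)^2\le2\operatorname{Var}u\le2\mathbb E(u-\kappa)^2$.

Insert this in (8), use $\phi(\delta)\le A^2\sum_a\phi(\Delta_a)$, and average over $\pi_{-s}$. $\square$

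**Lemma C.5** (Count shifts cost entropy)**.** *For every $\pi$,*
$$\sum_e\phi(\Delta_e)\le c\,\mathcal E(\pi),\qquad\text{where }\ \mathcal E(\pi)=\mathrm{KL}\big(\hat\nu(z\mid\pi)\,\|\,\Pr(z\mid\pi)\big).$$

*Proof.* Let $\|t\|_\infty\le\theta:=1/(2\Gamma)$. We claim that, under the law (1),
$$\log\mathbb E\,e^{\langle t,n-\bar n\rangle}\le c|t|^2.\tag{9}$$

For a path with $\ell$ actions, $Z=\langle t,n(\omega)\rangle$ satisfies $|Z|\le\theta\ell$ and $Z^2\le\ell\sum_en_e(\omega)t_e^2$. Apply the inequalities in (3) to each independent path, and the exponential formula to the Poisson process. The left side of (9) is then at most
$$\tfrac12\sum_et_e^2\;\mathbb E\sum_{\omega\text{ kept}}n_e(\omega)\,\ell\,e^{\theta\ell}.$$

By coverage, the expected number of kept copies of any path $\omega$ is at most $cW_\pi(\omega)$. In step (c), the weight here includes the probability of the appended action. Sum over the position at which $e$ occurs, using Lemma C.1(a) before that position and row sums after it. The paths with $\ell$ actions then satisfy
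$$\sum_\omega W_\pi(\omega)n_e(\omega)\le\ell\,\Gamma r^{\ell-1}.$$
Since $\sum_\ell\ell^2r^{\ell-1}e^{\theta\ell}\le c$, this proves (9).

The variational formula for relative entropy now gives $\langle t,\Delta\rangle\le\mathcal E(\pi)+c|t|^2$. Choose $t_e=\eta\operatorname{sign}(\Delta_e)\min(|\Delta_e|,1)$ with $\eta=\min(\theta,1/(2c))$. This yields $\frac\eta2\sum_e\phi(\Delta_e)\le\mathcal E(\pi)$. $\square$

*Proof of Theorem 5.3.* Let $\hat\mu$ be the stationary joint law of $(z,\pi)$. The laws $\hat\nu$ and $\hat\mu$ arise from $\nu_k$ and $\mu$ through the same channel. Data processing and the chain rule give
$$\mathrm{KL}(\nu_k\|\mu)\ge\mathrm{KL}(\hat\nu\|\hat\mu)=\mathrm{KL}(\nu_{k+1}\|\mu)+\mathbb E_{\nu_{k+1}}\mathcal E .$$
Lemmas C.3, C.4 and C.5 give $\mathrm{KL}(\nu_{k+1}\|\mu)\le c\,\mathbb E_{\nu_{k+1}}\mathcal E$, which proves the contraction. The sweep count follows from (2) and Pinsker's inequality. The episode count follows from Theorem 4.2, since $d_{\min}\ge(1-\gamma)/(CS)$. $\square$

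## D PROOFS OF THEOREMS 6.1 AND 6.2

*Proof of Theorem 6.1.* Except with probability $\delta/2$, we may treat the samples as exact.

*Part 1.* Under $\mu$, the return $J_i$ is log-concave. Let its standard deviation be $\sigma_i$. Its density is at most $1/\sigma_i$, and its tails are exponential at scale $\sigma_i$ (Lovász & Vempala, 2007). By Bernstein's inequality, with probability $1-\delta/2$ every sample mean is at least $\mathbb E_\mu J_i-\epsilon\sigma_i$. Grünbaum's inequality gives $F_i(\mathbb E_\mu J_i)\ge1/e$, and the density bound finishes the proof.

*Part 2.* By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-\delta/2$ we have $|F_i(v_i(q))-q|\le\epsilon/8$ for all $i$ and $q$. After rescaling, $J_i$ has density at most $N$. Indeed, $\mathcal O$ contains the two cones joining any level set of $J_i$ to a maximizer and a minimizer.

To test a value $q$, minimize
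$$h(w)=\max_\pi\sum_iw_i\big(J_i(\pi)-v_i(q)\big)$$
over the probability simplex. The oracles supply values and subgradients. For any convex function on the simplex with values in $[-1,1]$, Vaidya's (1996) deterministic method queries a point within $\eta$ of the minimum in $O(n\log(n/\eta))$ queries. Take $\eta=\epsilon/(8N)$.

Let $h'$ be the same maximum, restricted to the returned policies. The transcript is also valid for $h'$, so $\min h'\ge\min h-\eta$. If the thresholds are feasible, then $\min h\ge0$. The minimax theorem then gives a mixture of the returned policies with $J_i\ge v_i(q)-\eta$ for all $i$, and a linear program finds it.

The thresholds are feasible whenever $q\le q^*-\epsilon/8$. The search therefore ends with a successful $q\ge q^*-\epsilon/4$. The output has quantile at least $q-\epsilon/8-N\eta\ge q^*-\epsilon/2$ for every agent. $\square$

*Proof of Theorem 6.2.* Fix an agent and drop its index. Let $v(t)$ be the mean of $J$ under $\mu_{t/S}$, and let
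$$\Lambda(t)=\log\mathbb E_\mu e^{tJ}=\int_0^tv,\qquad t_1=SA/\epsilon.$$
A linear function on an $N$-dimensional convex body, tilted with parameter $t$, has mean within $N/t$ of its maximum (Kalai & Vempala, 2006). So $v(t_1)\ge\max J-\epsilon$.

Lemma C.2 implies a Poincaré inequality, and $J=\langle R,X\rangle/S$. Hence $v'(t)=\operatorname{Var}_{\mu_{t/S}}J\le c/S$ for $t\le t_1$, where $c$ now depends on $\epsilon$ as well. Take $S_0=48c/\epsilon^2$. For $q\in[1/e,1]$, put $L=-\log(1-q)$ and
$$\theta(q)=\min\Big\{v(t_1),\ \inf_{0<t\le t_1}\frac{\Lambda(t)+L}{t}\Big\}.$$

We claim that $|\theta(q)-F^{-1}(q)|\le\epsilon$. Chernoff's bound and the estimate on $v(t_1)$ give $F^{-1}(q)\le\theta+\epsilon$. The other direction is immediate for $q=1$. For $q<1$ there are two cases.

- If $\theta-\epsilon/2\le v(0)+\epsilon/4$, Chebyshev's inequality gives $F(\theta-\epsilon)\le1/3<q$.
- Otherwise choose $t\le t_1$ with $v(t)=\theta-\epsilon/2$. Then $t\ge\epsilon S/(4c)\ge4/\epsilon$. The tilted measure gives probability at least $1/2$ to $|J-v(t)|\le\epsilon/4$. Therefore
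$$\mu(J\ge\theta-\epsilon)\ge\tfrac12e^{\Lambda(t)-t\theta+t\epsilon/4}\ge\tfrac12e^{1-L}\ge1-q.$$

In both cases $F^{-1}(q)\ge\theta-\epsilon$, which proves the claim.

Since $v$ is $(c/S)$-Lipschitz, it suffices to estimate it at $O(cA/\epsilon^2)$ grid points. At each point, draw $O(\epsilon^{-2}\log(ncA/(\epsilon\delta)))$ policies by Algorithm 1. Estimate each return without bias by the reward of an action appended to one episode. Hoeffding's inequality then gives every agent's $v$, and hence $\theta$, uniformly to within $2\epsilon$ with probability $1-\delta$. Theorem 5.3 gives the episode count.

The resulting estimates $\hat\theta_i$ are nondecreasing in $q$ and within $3\epsilon$ of $F_i^{-1}$. Round $\hat\theta_i(q)-3\epsilon$ down to a multiple of $\epsilon$. As $q$ varies, the threshold vectors form a chain of length $O(n/\epsilon)$, and those with $q\le q^*$ are feasible.

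Multiplicative weights meets any feasible threshold vector to within $\epsilon$ using $O(\epsilon^{-2}\log(2n))$ calls, as in Korkmaz (2026). Binary search along the chain therefore returns a policy with $J_i\ge F_i^{-1}(q^*)-8\epsilon$ for all $i$. Rescaling $\epsilon$ completes the proof. $\square$

## E PROOF OF THEOREM 7.1

*Proof.* Let $m$ be the largest even integer at most $e^{C/800}/4$. For $C\ge16$, there is a loopless $C$-regular multigraph on $m$ vertices whose Laplacian has spectral gap at least $C/2$. A bipartite Ramanujan multigraph (Marcus et al., 2015) has this property. Take $g$ disjoint copies.

**The MDP.** Each vertex $u$ gives a decision state $u$ and two absorbing states $u^+,u^-$. Each orientation of each edge gives an absorbing state $(u\to u')$. Thus $S=gm(C+3)$. Absorbing states have initial probability $z=1/(gm(2C+2))$, and decision states have initial probability $Cz$.

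The actions are $a=\pm1$. From $u$, each of the following happens with probability $1/2$.

- A uniformly random incident edge $\{u,u'\}$ is chosen. The next state is $(u\to u')$ if $a=1$, and $(u'\to u)$ otherwise.
- The next state is $u^+$ with probability $1/4+a\tau$, and $u^-$ otherwise.

Call this MDP $\mathcal M_\tau$, where $|\tau|\le1/8$. Writing $y_u=\pi(1\mid u)-\pi(-1\mid u)$, we have
$$d(u)=\frac{Cz}2,\qquad d(u\to u')=\frac{5z}4\Big(1+\frac{y_u-y_{u'}}{10}\Big),$$
$$d(u^+)=z+\frac{Cz}4\Big(\frac14+\tau y_u\Big),\qquad d(u^-)=z+\frac{Cz}4\Big(\frac34-\tau y_u\Big).$$
Since $1/(2S)\le z\le1/S$, the MDP is $C$-covered.

The determinant in Proposition 4.1 is constant here. So the copies are independent under $\mu$, and each has density on $[-1,1]^m$ proportional to
$$\prod_{\{u,u'\}}\Big(1-\frac{(y_u-y_{u'})^2}{100}\Big)\prod_u(1+\alpha\tau y_u)(1-\beta\tau y_u).\tag{10}$$
Here $\alpha=4C/(16+C)$ and $\beta=4C/(16+3C)$, so $\alpha-\beta\ge2/3$.

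**A nearly flat direction.** Let $\bar y$ be the average of $y_u$ over one copy. First take $\tau=0$. The law (10) is then even, and its negative log-density has Hessian at least $1/50$ times the Laplacian. The Brascamp–Lieb (1976) inequality bounds the variance of a linear function by the inverse Hessian form. It gives $\operatorname{Var}(y_u-\bar y)\le100/C$, and the same bound holds under every linear tilt. Integrating twice and applying Chernoff's bound gives
$$\Pr(|y_u-\bar y|>1/2)\le2e^{-C/800}.$$
So with probability at least $1/2$, all these deviations are at most $1/2$. Given such deviations, $\bar y$ is uniform on an interval of length at least one. Hence $\operatorname{Var}\bar y\ge1/24$.

Now set $\eta=100/\sqrt{qg}$ and $\tau=\eta/m$. The logarithm of the second product in (10) is $(\alpha-\beta)\eta\bar y+O(\eta^2)$. Therefore $\mathbb E_\tau\bar y\ge\eta/72$, provided $g\ge g_0:=\lceil c_1/q\rceil$ for a large absolute constant $c_1$. We take $S_1=g_0m(C+3)$, which is at most $e^C/q$ for large $C$.

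Let $Y$ be the sum of $\bar y$ over the copies. Its variance is at most $g$, so Chebyshev's inequality gives $\Pr_\tau(Y\le0)<q$. By symmetry, $\Pr_{-\tau}(Y\ge0)<q$.

**The reduction.** Agent 1 receives reward one for action $+1$ at a decision state. Agent 2 receives reward one for action $-1$ there. All other rewards are zero. Their returns are increasing and decreasing affine functions of $Y$, and these functions do not depend on $\tau$.

A $q$-quantile fair policy must therefore have $Y>0$ in $\mathcal M_\tau$ and $Y<0$ in $\mathcal M_{-\tau}$. For a mixed policy, this refers to its mean value of $Y$. The algorithm thus distinguishes the two MDPs with probability at least $2/3$.

An episode contains at most one transition whose law differs between them, and that transition contributes $O(\tau^2)$ to the divergence. By the chain rule and Pinsker's inequality, the number of episodes is
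$$\Omega(\tau^{-2})=\Omega(qgm^2)=\Omega(qSm/C).$$
This is at least $c_0\,q\,e^{c_0C}S$ for a small absolute constant $c_0$. $\square$
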